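# Asymmetry Conditions for the Frank-Wolfe Algorithm on Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several classical variational inequality algorithms converge whenever the asymmetry of the Jacobian matrix is below a fixed constant. We ask whether the Frank-Wolfe algorithm with exact line search has this property, for strongly monotone affine maps on compact convex sets. It does not: it can cycle on a simplex for arbitrarily small asymmetry. If the skew part of the matrix has size at most $a\le 1$ relative to the symmetric part, then the worst limiting error over all dimensions is, up to absolute constant factors, $2^{-\pi/(2a)}$ times the squared diameter of the feasible set. In a fixed dimension $n$, small asymmetry is harmless. The algorithm converges at the rate $O(1/k)$ on every compact convex set if $a\le c/(n^2\log n)$, for an absolute constant $c>0$. For $n\ge5$ it can cycle with $a\le 4/n$. For small $a$, the shortest possible cycles have length of order $1/a^2$.

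**Subject Classification:**

Programming, Nonlinear, Algorithms: Frank-Wolfe algorithm for variational inequalities.

Mathematics, Matrices: Degree of asymmetry.

## 1 Introduction

Let $K\subseteq R^n$ be nonempty, compact and convex, and let $f(x)=Mx-b$. We study the problem

$$VI(f,K):\quad \text{find } x^{opt}\in K \text{ with } f(x^{opt})^t(x-x^{opt})\ge 0\quad \forall x\in K. \tag{1}$$

Write $M=S+A$, with $S$ symmetric and $A$ skew-symmetric. We assume that $S$ is positive definite, so that $f$ is strongly monotone and (1) has a unique solution. Given $x_k\in K$, the Frank-Wolfe algorithm minimizes a linear function and then solves a one-dimensional variational inequality:

$$y_k\in\arg\min_{y\in K}f(x_k)^ty,\qquad x_{k+1}\text{ solves } VI(f,[x_k,y_k]). \tag{2}$$

When $A=0$, this is the method of Frank and Wolfe [5] with exact line search. Hammond [7] studied its extension to asymmetric problems.

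Magnanti and Perakis [13], [14] analyze the symmetric algorithm through the potential

$$L(x)=f(x)^t(x-x^{opt}).$$

Their *orthogonality condition* asks that $L$ tend to zero along the iterates, or along a subsequence of them. In our setting $L(x)\ge\|x-x^{opt}\|_S^2$, where $\|x\|_S^2=x^tSx$. In a separate part of [13], they ask how asymmetric a Jacobian matrix can be while retaining the useful properties of a symmetric one. These two themes suggest a question: *how much asymmetry can the Frank-Wolfe algorithm tolerate, on an arbitrary feasible set, before the orthogonality condition fails?*

Since (2) is invariant under linear changes of variables, we measure asymmetry by the invariant quantity

$$a(M)=\|S^{-1/2}AS^{-1/2}\|=\max_{0\ne w\in\mathbb C^n}\frac{|\mathrm{Im}\,w^*Mw|}{\mathrm{Re}\,w^*Mw}.$$

For related algorithms, the answer does not depend on the dimension. The linearization scheme with matrix $S$ converges if $a(M)<1$ (Pang and Chan [16], Dafermos [2]). Unconstrained steepest descent, with the analogous line search, converges if $M$ and $M^2$ are positive definite (Hammond and Magnanti [8]).

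Less is known about (2). Table I of [13] lists a result under a "near-square-symmetry" condition and attributes it to a manuscript then in preparation. The condition is not defined there, and we have not seen that manuscript. Gidel, Jebara and Lacoste-Julien [6] treat saddle point problems with other step sizes, on strongly convex sets or when the coupling is small relative to geometric constants of the problem. Hough [11] recently proved convergence for monotone $C^1$ maps with vanishing, nonsummable step sizes, and Harks [9], [10] obtained rates on polytopes for prescribed step sizes. These results do not cover the line search in (2), whose steps need not vanish. The nonconvergent symmetric examples of [13] and [1] are of a different kind, since their accumulation points are all solutions.

Let $D$ be the diameter of $K$ in the norm $\|\cdot\|_S$. For strongly monotone affine maps, we establish the following results.

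1. For $0<a\le1$, the supremum of $\limsup_k L(x_k)/D^2$, over all problems of all dimensions with $a(M)\le a$, lies between two absolute positive multiples of $2^{-\pi/(2a)}$.
2. In dimension $n\ge2$, if $a(M)\le c/(n^2\log n)$, then $L(x_k)=O(D^2/k)$ on every compact convex set. For $n\ge 5$, the algorithm can cycle with $a(M)\le4/n$.
3. For small $a$, the shortest cycle with $a(M)\le a$ has length of order $a^{-2}$.

The first and third results are sharp up to constant factors. The second shows that the tolerance is positive and decays polynomially with the dimension, but it does not determine the exponent.

Section 2 determines the accuracy that the algorithm attains regardless of the dimension. Section 3 examines the role of the dimension and the length of cycles. Throughout, constants denoted by $c$ or $C$, and those implied by $O(\cdot)$, are positive and absolute.

## 2 The Accuracy Theorem

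We use the following conventions.

a. In proving upper bounds, we replace $x$ by $S^{1/2}x$ and $f$ by $S^{-1/2}f$. This preserves the algorithm, $L$ and $D$. We may therefore assume that $M=I+A$ with $\|A\|\le a$. If $a\le1$, then $\|M\|\le2$.

b. We write $f_k=f(x_k)$ and call $g_k=f_k^t(x_k-y_k)$ the **gap**. If $g_k=0$, then $x_k=x^{opt}$ and the algorithm stays there, so we consider only steps with $g_k>0$. For such a step,
$$s_k:=x_{k+1}-x_k=\gamma_k(y_k-x_k),\qquad \gamma_k=\min\{1,\ g_k/\|y_k-x_k\|^2\}.$$

c. The **cost** of step $k$ is $c_k=\gamma_kg_k$. For $i\le j$, we set $c(i,j)=\sum_{i\le k<j}c_k$ and $T(i,j)=\sum_{i\le k<j}\gamma_k$.

These definitions give

$$f_k^ts_k=-c_k,\qquad \|s_k\|^2\le c_k,\qquad \|x_k-x^{opt}\|^2\le L(x_k)\le g_k. \tag{3}$$

**The Accuracy Theorem**

Let $0<a\le1$.

**I.** If $a(M)\le a$, then in every dimension and for every compact convex set $K$, every sequence generated by (2) satisfies

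$$L(x_k)\le CD^2\Big(2^{-\pi/(2a)}+\frac1{ak}\Big)\qquad\forall k\ge1 .$$

**II.** For some $n$ and some $n\times n$ matrix $M$ with $a(M)\le a$, the algorithm for $f(x)=Mx$ on the unit simplex has a periodic sequence of iterates with

$$L(x_k)=\|x_k-x^{opt}\|_S^2\ge \tfrac1{72}\,2^{-\pi/(2a)}D^2\qquad\forall k.$$

Each linear subproblem along this sequence has a unique solution.

The proof of part I uses two lemmas and a proposition. The first lemma records what the linear subproblem at one iterate implies about the other steps.

**Lemma 2.1:**

Let $\sigma_k(x)=f_k^t(x-y_k)$, which is nonnegative on $K$.

(i) For all $k$ and all $i\le j$,
$$f_k^t(x_j-x_i)=\sigma_k(x_j)-\sigma_k(x_i)\ge-\min\{1,T(i,j)\}\,\sigma_k(x_i).$$

(ii) $\sigma_k(x_{k+1})\le\sigma_k(x_k)=g_k$, and $\sigma_k(x_i)\le g_k+g_i$ for every $i$.

(iii) If $a\le 1$ and $k\ge1$, then $g_k\le2D^2$, and hence $\gamma_k\ge g_k/(2D^2)$.

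**Proof:** Since $\sigma_k$ is affine and nonnegative on $K$, we have $\sigma_k(x_{m+1})\ge(1-\gamma_m)\sigma_k(x_m)$, with equality for $m=k$. Together with $\prod(1-\gamma_m)\ge\max\{0,1-\sum\gamma_m\}$, this gives (i) and the first part of (ii). By monotonicity,

$$\sigma_k(x_i)=g_k+f_k^t(x_i-x_k)\le g_k+f_i^t(x_i-x_k)\le g_k+g_i.$$

Finally,

$$g_{k+1}=(f_k+Ms_k)^t(x_{k+1}-y_{k+1})\le(1-\gamma_k)g_k+2\gamma_kD^2,$$

and $g_k\le D^2$ whenever $\gamma_k<1$. This proves (iii). □

The second lemma is where the size of the asymmetry matters. Pairing a frequency-domain inequality with the inequalities of Lemma 2.1 follows the multiplier method of Zames and Falb [18].

**Lemma 2.2:**

Let $0<\alpha\le1/4$ and $\|A\|\le\tan(\pi\alpha/2)$. Suppose that consecutive terms of $\tau_0<\dots<\tau_N$ differ by at least $\epsilon>0$. Then all vectors $s_0,\dots,s_N$ satisfy

$$\sum_{k<m}(\tau_m-\tau_k)^{-\alpha}s_m^tMs_k\ \ge\ -\big(\tfrac12+C_1\alpha\big)\,\epsilon^{-\alpha}\sum_k\|s_k\|^2 .$$

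**Proof:** By scaling, assume that $\epsilon=1$. Let $u(\tau)=s_k$ on $[\tau_k,\tau_k+1)$, and let $u=0$ elsewhere.

For $\eta>0$, the function $\tau^{-\alpha}e^{-\eta\tau}$ on $\tau>0$ has Fourier transform $\Gamma(1-\alpha)(\eta+\mathrm i\omega)^{\alpha-1}$. Its argument is at most $(1-\alpha)\pi/2$ in absolute value, while that of $w^*Mw$ is at most $\alpha\pi/2$. Their product therefore has a nonnegative real part. Applying Parseval's identity and letting $\eta\to0$, we obtain

$$\iint_{\tau>\tau'}(\tau-\tau')^{-\alpha}u(\tau)^tMu(\tau')\,d\tau'd\tau\ge0 .$$

In this integral, the coefficient of $\|s_k\|^2$ is $\frac1{(1-\alpha)(2-\alpha)}=\frac12+O(\alpha)$. For $k<m$ and $d=\tau_m-\tau_k\ge m-k$, the coefficient of $s_m^tMs_k$ is

$$\int_{-1}^1(1-|v|)(d+v)^{-\alpha}dv=d^{-\alpha}+O(\alpha d^{-2}).$$

For $d\ge2$, this estimate follows from Taylor's formula. For $1\le d\le2$, it follows from $\int_0^3|v^{-\alpha}-1|\,dv=O(\alpha)$. Since $\sum_{k<m}(m-k)^{-2}\|s_k\|\|s_m\|\le2\sum_k\|s_k\|^2$, the errors total $O(\alpha)\sum_k\|s_k\|^2$. □

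We now set

$$\alpha=2a/\pi,\qquad \epsilon=e^{2C_1+8}\,2^{-1/\alpha}.$$

Observe that $a\le\tan(\pi\alpha/2)$, and that $\epsilon\le1$ implies $\alpha\le1/4$.

**Proposition 2.1:**

Suppose that $\epsilon\le1$, that $i<j$, and that $\gamma_k\ge\epsilon$ for $i<k<j$. Then

$$\tfrac14L(x_j)+\alpha\sum_{i<k<j}c_k\le3g_i .$$

**Proof:** Renumber so that $i=0$. In this proof only, replace step $j$ by the auxiliary step $s_j=(x^{opt}-x_j)/2$, and set $x_{j+1}=x_j+s_j\in K$ and $\gamma_j=1$. Then $f_j^ts_j=-L(x_j)/2$ and $\|s_j\|^2\le L(x_j)/4$.

Let $\tau_k=\gamma_0+\dots+\gamma_k$. For $k<m\le j$, we have

$$-f_k^t(s_{k+1}+\dots+s_m)\le g_k\min\{1,\tau_m-\tau_k\}.$$

For $m<j$, this follows from Lemma 2.1. For $m=j$, the minimum equals $1$ and the left-hand side is at most $\sigma_k(x_{k+1})\le g_k$. Summation by parts now shows that every nonnegative, nonincreasing function $w$ on $(0,\infty)$ satisfies

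$$-\sum_{m=k+1}^jw(\tau_m-\tau_k)\,f_k^ts_m\le g_k\int_0^1w(\tau)\,d\tau. \tag{4}$$

Consider the sum

$$\Sigma=\sum_{0\le k<m\le j}(\tau_m-\tau_k)^{-\alpha}s_m^t(f_{k+1}-f_k),$$

and collect the terms that contain each $f_k$. By (4), those containing $f_0$ total at most $g_0/(1-\alpha)$. The only term containing $f_j$ equals $-L(x_j)/2$. For $0<k<j$, the terms containing $f_k$ total

$$-\gamma_k^{-\alpha}c_k-\sum_{m>k}w(\tau_m-\tau_k)f_k^ts_m,\qquad w(\tau)=\tau^{-\alpha}-(\tau+\gamma_k)^{-\alpha}.$$

This function $w$ is nonnegative and decreasing, and

$$\int_0^1w=\frac{\gamma_k^{1-\alpha}}{1-\alpha}-\int_1^{1+\gamma_k}\tau^{-\alpha}d\tau\le\gamma_k\Big(\frac{\gamma_k^{-\alpha}}{1-\alpha}-2^{-\alpha}\Big).$$

By (4), these terms total at most $c_k(2\alpha\epsilon^{-\alpha}-2^{-\alpha})$.

On the other hand, $f_{k+1}-f_k=Ms_k$. With $\kappa=(\frac12+C_1\alpha)\epsilon^{-\alpha}$, Lemma 2.2 and (3) give

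$$\Sigma\ge-\kappa\Big(g_0+\sum_{0<k<j}c_k+\tfrac14L(x_j)\Big).$$

Combining the two bounds on $\Sigma$ yields

$$\Big(\frac12-\frac\kappa4\Big)L(x_j)+\big(2^{-\alpha}-\kappa-2\alpha\epsilon^{-\alpha}\big)\sum_{0<k<j}c_k\le\Big(\frac1{1-\alpha}+\kappa\Big)g_0 .$$

By the choice of $\epsilon$,

$$\kappa+2\alpha\epsilon^{-\alpha}=\big(1+(2C_1+4)\alpha\big)e^{-(2C_1+8)\alpha}\le e^{-4\alpha}\le1-2\alpha .$$

Since $2^{-\alpha}\ge1-\alpha$, the result follows. □

**Proof of the Accuracy Theorem: I.** If $\epsilon>1$, the bound follows from $L(x_k)\le2D^2$. So let $\epsilon\le1$, and fix $k\ge1$ with $x_k\ne x^{opt}$. Let $G=\min_{1\le m\le k}g_m$.

Let $i\le k$ be the last index with $g_i\le\max\{G,2\epsilon D^2\}$. By Lemma 2.1(iii), $\gamma_m\ge\epsilon$ for $i<m\le k$. Proposition 2.1, or (3) if $i=k$, gives

$$L(x_k)\le12\max\{G,2\epsilon D^2\}.$$

It remains to bound $G$ when $G>2\epsilon D^2$. In this case $\gamma_m\ge\epsilon$ for $1\le m\le k$. Suppose that $N_\lambda\ge1$ of these indices have $\lambda\le g_m<2\lambda$. Each has $c_m\ge\lambda^2/(2D^2)$. Applying Proposition 2.1 from the first of them to $j=k+1$, we find that

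$$\alpha(N_\lambda-1)\frac{\lambda^2}{2D^2}\le6\lambda .$$

Since $\lambda\le 2D^2$, this implies $N_\lambda\le14D^2/(\alpha\lambda)$. Summing over $\lambda=G,2G,4G,\dots$ gives $G\le28D^2/(\alpha k)$.

**II.** In this part, let $\alpha=\frac2\pi\arctan a\le\frac12$ and $\gamma'=2^{-1-1/\alpha}$. Index the unit vectors $e_k$ of $R^n$ modulo $n$, and let $Ze_k=e_{k-1}$. For $\gamma\in[\gamma',\frac12]$ and $\rho=1-\gamma$, use the binomial series to define

$$M=(I-\rho Z)^{-\alpha}.$$

This matrix is real and normal. Its eigenvalues $(1-\rho\zeta)^{-\alpha}$, with $\zeta^n=1$, have arguments less than $\pi\alpha/2$ in absolute value. Hence $S$ is positive definite and $a(M)\le a$. Moreover, $\|M\|=\gamma^{-\alpha}\le3$, and so $D^2\le6$.

The points $x_k=\gamma\sum_{m\ge0}\rho^me_{k-1-m}$ lie in the simplex, have period $n$, and satisfy $x_{k+1}=(1-\gamma)x_k+\gamma e_k$. Furthermore,

$$f(x_k)=\gamma(I-\rho Z)^{-1-\alpha}e_{k-1}=\gamma\sum_{m\ge0}p_me_{k-1-m},\qquad p_m=\binom{m+\alpha}m\rho^m .$$

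We choose $n$ and $\gamma$ so that both parts of (2) hold.

*The linear subproblem.* The ratios $p_m/p_{m-1}=\rho(1+\alpha/m)$ decrease strictly. For large $n$, uniformly in $\gamma\in[\gamma',\frac12]$, we have $p_{n-1}<1=p_0$. Then $p_q<p_m$ whenever $q\ge n-1$ and $m<q$. For $0\le m\le n-1$, coordinate $k-1-m$ of $f(x_k)$ equals $\gamma\sum_{j\ge0}p_{m+jn}$. This is uniquely smallest for $m=n-1$, so $y_k=e_k$.

*The line search.* By cyclic symmetry, it suffices that $h_n(\gamma)=f(x_1)^t(e_0-x_1)/\gamma$ vanish. The function $h_n$ is continuous, and for fixed $\gamma$,

$$\lim_{n\to\infty}h_n(\gamma)=1-\gamma\sum_{m\ge0}p_m\rho^m=1-\frac1{\gamma^\alpha(2-\gamma)^{1+\alpha}}.$$

The limit is negative at $\gamma'$ and positive at $\frac12$. For large $n$, we can therefore choose a root $\gamma\in(\gamma',\frac12)$ of $h_n$.

*The error.* The solution is the barycenter, where all coordinates of $f$ are equal. Thus $L(x)=\|x-x^{opt}\|_S^2$ on the simplex. The coordinates of $f(x_1)$ sum to $\gamma^{-\alpha}$, so for large $n$,

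$$L(x_k)=L(x_1)=f(x_1)^te_0-\gamma^{-\alpha}/n\ge\gamma'-3/n\ge\gamma'/2\ge\gamma'D^2/12 .$$

Finally, $\arctan a\ge a/(1+a^2)$ implies $1/\alpha\le\pi/(2a)+\pi/2$. Hence $\gamma'\ge\frac16\,2^{-\pi/(2a)}$. □

**Remarks:**

1. The matrix in part II is normal, and its eigenvalues have arguments less than $\pi/4$ in absolute value. Therefore $M^2$ is positive definite. The condition of [8] for steepest descent does not suffice for the Frank-Wolfe algorithm.

2. The limiting error falls very quickly with $a$. The factor $2^{-\pi/(2a)}$ is about $2\cdot10^{-5}$ for $a=0.1$, and about $2\cdot10^{-16}$ for $a=0.03$.

## 3 On the role of the dimension

The examples of Section 2 need more and more variables as $a\to0$. *Does a small enough asymmetry guarantee convergence when the dimension is fixed?* This is not evident, since $K$ can be arbitrarily thin and $x^{opt}$ can lie on its boundary.

**The Dimension Theorem**

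**I.** There is an absolute constant $c>0$ with the following property. If $n\ge2$ and $a(M)\le c/(n^2\log n)$, then for every compact convex set $K\subseteq R^n$, every sequence generated by (2) satisfies

$$L(x_k)\le CD^2/k\qquad\forall k\ge1 .$$

**II.** For every $n\ge5$, there are a matrix $M$ with $a(M)\le4/n$ and a polytope in $R^n$ on which the algorithm has a cycle of length $n^2-n$. Each linear subproblem along the cycle has a unique solution.

**III.** In any dimension, a nonconstant cycle of length $N$ satisfies $12\,N\,a(M)^2\ge1$.

### 3.1 The circulation of a polygon

We define the **work** along a segment to be the line integral of $f$:

$$W(x,x')=f(x)^t(x'-x)+\tfrac12\|x'-x\|^2=f(x')^t(x'-x)-\tfrac12\|x'-x\|^2. \tag{5}$$

By (3), $W(x_k,x_{k+1})\le-c_k/2$. For a polygonal path $P=(z_0,\dots,z_N)$ with edges $d_j=z_{j+1}-z_j$, we define the **circulation**

$$\Omega(P)=W(z_0,z_N)-\sum_jW(z_j,z_{j+1})=-\sum_jd_j^tA(z_j-z_0). \tag{6}$$

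It vanishes in the symmetric case. In general,

$$|\Omega(P)|\le a\cdot\max_j\|z_j-z_0\|\cdot\mathrm{length}(P). \tag{7}$$

Circulation is additive. If we cut $P$ into consecutive pieces $P_i$, and $P'$ is the polygon through the endpoints of the pieces, then $\Omega(P)=\Omega(P')+\sum_i\Omega(P_i)$.

We need two estimates that, unlike (7), do not involve the length. The first will apply to iterates with comparable gaps.

**Lemma 3.1:**

Let $a\le1/4$, let $w_0,\dots,w_{N-1}\ge0$ have sum $w$, and suppose that

(i) $\|d_j\|^2\le w_j$ and $f(z_k)^td_j\ge-w_j$ for all $j,k<N$;

(ii) $\|z_k-z_0\|^2\le w$ for all $k\le N$, and $f(z_0)^t(z_N-z_0)\le0$.

Then $|\Omega(P)|=O(anw)$.

**Proof:** By (ii), $f(z_k)^t(z_N-z_0)\le2w$. By (i), it follows that $\sum_j|f(z_k)^td_j|\le4w$ for $k<N$. So the $N\times N$ matrix with entries $(f(z_k)-f(z_0))^td_j$ has spectral radius at most $8w$.

Its nonzero eigenvalues are those of the $n\times n$ matrix $M^tY$, where $Y=\sum_jd_j(z_j-z_0)^t$. Hence $|\mathrm{tr}[(M^tY)^2]|\le64nw^2$.

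Next, $Y+Y^t=(z_N-z_0)(z_N-z_0)^t-\sum_jd_jd_j^t$ has Frobenius norm at most $2w$. We also have

$$\mathrm{tr}[Y^2]=\tfrac12\|Y+Y^t\|_F^2-\|Y\|_F^2,\qquad \big|\mathrm{tr}[(M^tY)^2]-\mathrm{tr}[Y^2]\big|\le(2a+a^2)\|Y\|_F^2 .$$

Consequently $(1-2a-a^2)\|Y\|_F^2\le(64n+2)w^2$. By (6), $|\Omega(P)|\le\|A\|_F\|Y\|_F\le a\sqrt n\,\|Y\|_F$. □

The second estimate will apply to iterates with rapidly decreasing gaps.

**Definition 1:** *A polygon $(z_0,\dots,z_N)$ is $f$-self-contracted if $f(z_k)^td_j\ge W(z_j,z_{j+1})$ whenever $j<k$.*

For $A=0$, this says that $\|z_{j+1}-z_k\|\le\|z_j-z_k\|$, which is the self-contractedness of Daniilidis, Ley and Sabourau [4]. The length bounds of Manselli and Pucci [15] and of Daniilidis et al. [3] for such curves grow at least exponentially with $n$. The circulation admits a polynomial bound.

**Lemma 3.2:**

Let $n\ge2$, and let $an^2\log n$ be less than a sufficiently small absolute constant. Then every $f$-self-contracted polygon satisfies

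$$|\Omega(P)|\le C_2\,a\,n^2\log n\cdot\mathrm{diam}(P)^2 .$$

**Proof:** We use induction on the number of edges. We may assume that $a\le1/(2n)$, and that $|\Omega(P')|\le\mathrm{diam}(P')^2$ for every shorter polygon $P'$ formed by consecutive vertices of $P$. This is our only use of the induction hypothesis, so the constants below do not depend on $C_2$.

Regard $P$ as a parametrized path. An *arc* is its restriction to a parameter interval. The *chord* $d_I$ of an arc $I$ is its final point minus its initial point. A *$\delta$-arc* is an arc whose chord has length $\delta$.

The *$\delta$-division* of an arc cuts it at the first point at distance $\delta$ from its initial point, then at the first later point at distance $\delta$ from that cut, and so on. Each piece stays within $\delta$ of its initial point, and each piece except possibly the last is a $\delta$-arc.

*Step 1. Let $I_1,\dots,I_m,J$ be nonoverlapping arcs, in this order, inside an arc of diameter at most $r$. Then*

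$$\sum_i|d_{I_i}^tMd_J|\le10r^2. \tag{8}$$

Assume that $d_J\neq0$. It suffices to bound the total variation of $z\mapsto z^tMd_J$ along the path from the start of $I_1$ to the start of $J$. This portion has at most two partial edges, and each contributes at most $2r^2$.

Let $d_p,\dots,d_{q-1}$ be its full edges, and let $z$ be either endpoint of $J$. Since $z$ is a convex combination of vertices $z_k$ with $k\ge q$, the numbers

$$\beta_j(z)=f(z)^td_j-W(z_j,z_{j+1}),\qquad p\le j<q,$$

are nonnegative. Their sum is

$$(z_q-z_p)^tM\Big(z-\frac{z_p+z_q}2\Big)+\Omega(z_p,\dots,z_q)\le3r^2.$$

Each $d_j^tMd_J$ is the difference of the values of $\beta_j$ at the two endpoints of $J$. The full edges therefore contribute at most $6r^2$.

*Step 2. An arc of diameter at most $r$ contains at most $42n(r/\delta)^2$ nonoverlapping $\delta$-arcs.*

We may assume that $\delta\le r$. Let $u_1,\dots,u_m$ be the chords of such arcs, in order, divided by $\delta$. The matrix $\sum_iu_iu_i^t$ has trace $m$, so its squared Frobenius norm is at least $m^2/n$. Since $(u_i^tu_j)^2\le|u_i^tMu_j|+a$, inequality (8) gives

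$$\frac{m^2}n\le\sum_{i,j}(u_i^tu_j)^2\le m+20m\frac{r^2}{\delta^2}+am^2 .$$

The claim follows because $a\le1/(2n)$.

*Step 3. For some integer $H=O(n\log n)$, $H\ge2$, the bound of Step 2 improves to $\frac1{100}(r/\delta)^2$ whenever $\delta\le2^{-H}r$.*

Scale so that $r=1$. Let $0<\eta\le1/2$, and suppose that $\delta\le\eta^{n+1}$. For $i=1,\dots,n+1$, let $\delta_i=\eta^i$, and let $\mathcal D_i$ be the $\delta_i$-division of the arc. By Step 2, it has $O(n\delta_i^{-2})$ pieces. If $I\in\mathcal D_i$ is not one of the last two pieces, let $I^+$ be the next piece, and define the unit vector $u_I=d_{I^+}/\delta_i$.

Call a piece $I\in\mathcal D_j$ *marked* in either of two cases:

- it is one of the last two pieces of $\mathcal D_j$;
- for some $i<j$, its parameter interval meets that of a piece $J\in\mathcal D_i$ with $|u_I^tu_J|\ge1/n$.

The Gram matrix of $n+1$ unit vectors in $R^n$ is singular, so it has an off-diagonal entry of absolute value at least $1/n$. Therefore every parameter value belongs to a marked piece.

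To count the marked pieces, fix $i<j$ and a piece $J\in\mathcal D_i$ for which $u_J$ is defined. All but the last two pieces $I\in\mathcal D_j$ meeting $J$ satisfy $I^+\subseteq J$. Apply (8) to these arcs $I^+$ and to $J^+$, inside the arc $J\cup J^+$ of diameter at most $4\delta_i$. This gives

$$\sum_I|u_I^tMu_J|\le160\,\delta_i/\delta_j .$$

If $|u_I^tu_J|\ge1/n$, then $|u_I^tMu_J|\ge1/(2n)$. So $J$ accounts for $O(n\delta_i/\delta_j)$ marked pieces. The number of marked pieces in $\mathcal D_j$ is thus at most

$$2+\sum_{i<j}O(n\delta_i^{-2})\,O(n\delta_i/\delta_j)=O(n^2\eta\,\delta_j^{-2}).$$

Now take any family of nonoverlapping $\delta$-arcs. By Step 2, only $O(n\delta_j^2/\delta^2)$ of them start in a given piece of $\mathcal D_j$. Summing over the marked pieces and over $j$, we see that the family has $O(n^4\eta\,\delta^{-2})$ members. Taking $\eta$ to be a small multiple of $n^{-4}$ proves the claim.

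*Step 4. Summation over scales.*

Scale so that $\mathrm{diam}(P)=1$. Let $N_l$ be the largest number of nonoverlapping $2^{-l}$-arcs in $P$, and let $Q_l=4^{-l}(N_l+1)$. Step 2 gives $Q_l\le43n$.

The $2^{-l}$-division of $P$ has at most $N_l+1$ pieces, each of diameter at most $2^{1-l}$. Applying Step 3 to each piece gives

$$N_{l+H}\le(N_l+1)\big(1+\tfrac4{100}4^H\big).$$

Hence $Q_{l+H}\le Q_l/2$, and $\sum_lQ_l\le86nH$.

We finish with a dyadic refinement of the kind used for Young's integral [17]. Start with $P$ as a single piece. At stage $l\ge1$, replace every piece by its $2^{-l}$-division. The polygon $P_l$ through the endpoints of the pieces has at most $m_l=1+N_1+\dots+N_l$ edges. By additivity and (7),

$$|\Omega(P_l)-\Omega(P_{l-1})|\le2a\,4^{-l}m_l,\qquad|\Omega(P)-\Omega(P_l)|\le a\,2^{-l}\,\mathrm{length}(P).$$

Since $\Omega(P_0)=0$, we conclude that $|\Omega(P)|=O\big(a\sum_lQ_l\big)=O(an^2\log n)$. □

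### 3.2 Convergence for small asymmetry

We next decompose the iterates into polygons of these two kinds. Let the **level** $\lambda_k$ be the integer power of $8$ with $g_k\le\lambda_k<8g_k$.

**Definition 2:** *An index interval $[i,j]$, with $i<j$, is an excursion if $\lambda_k\ge\lambda_i$ for $i\le k<j$.*

The definition places no condition on the last iterate $x_j$. Every excursion satisfies

$$\lambda_iT(i,j)\le8c(i,j). \tag{9}$$

**Proposition 3.1:**

Let $n\ge2$, and let $an^2\log n$ be less than a sufficiently small absolute constant. Then every excursion satisfies

$$W(x_i,x_j)\le-\tfrac14c(i,j),\qquad f_i^t(x_j-x_i)\le0,\qquad\|x_j-x_i\|^2\le2g_i\min\{1,T(i,j)\}. \tag{10}$$

**Proof:** Write $\Omega(i,j)=\Omega(x_i,x_{i+1},\dots,x_j)$. The first inequality in (10) holds whenever $|\Omega(i,j)|\le c(i,j)/4$. It implies the other two, by (5) and Lemma 2.1.

Let $\mu=C_3an^2\log n$, with $C_3$ chosen below, and assume that $\mu\le1/128$ and $a\le1/32$. We prove by induction on $j-i$ that every excursion satisfies

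$$|\Omega(i,j)|\le\mu\sum_{i\le k<j}\gamma_k(2\lambda_k-\lambda_i). \tag{11}$$

The right-hand side is at most $c(i,j)/8$, so (11) implies (10).

The case $j=i+1$ is trivial, so let $j>i+1$. The induction hypothesis and (9) give $\|x_{j-1}-x_i\|^2\le16c(i,j)$. Hence

$$|\Omega(i,j)|\le|\Omega(i,j-1)|+a\|x_{j-1}-x_i\|\,\|s_{j-1}\|\le\big(\tfrac18+4a\big)c(i,j)\le\tfrac14c(i,j).$$

We may therefore use (10) for $[i,j]$ itself, as well as for all shorter excursions.

*The lowest level.* Let $\lambda=\lambda_i$. Let $i=k_0<\dots<k_{N-1}$ be the indices in $[i,j)$ of level $\lambda$, and let $k_N=j$. Each interval $[k_p,k_q]$ with $p<q$ is an excursion. By (10) and Lemma 2.1(i), (ii), the polygon $P'=(x_{k_0},\dots,x_{k_N})$ satisfies the hypotheses of Lemma 3.1 with $w_p=2\lambda T(k_p,k_{p+1})$. Thus

$$|\Omega(P')|=O\big(an\lambda T(i,j)\big). \tag{12}$$

*Between visits to the lowest level.* Fix $[u,v]=[k_p,k_{p+1}]$ with $v>u+1$, and let $T=T(u,v)$. All indices strictly between $u$ and $v$ have level at least $8\lambda$.

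Define *records* $r_0<\dots<r_m$ as follows. Set $r_0=u+1$, and let $r_{q+1}$ be the first index in $(r_q,v)$ whose level is lower than that of $r_q$, as long as one exists. The intervals $[r_q,r_{q+1}]$ and $[r_m,v]$ are shorter excursions. By (11), the absolute values of their circulations total at most

$$\mu\sum_{u\le k<v}\gamma_k(2\lambda_k-2\lambda). \tag{13}$$

It remains to estimate the circulation of $R=(x_u,x_{r_0},\dots,x_{r_m},x_v)$. Since $[u,k]$ is an excursion for $u<k\le v$, (10) gives

$$\mathrm{diam}(R)^2\le8\lambda\min\{1,T\}.$$

Group the records $r$ according to the integer part of $2T(u,r)$. There are at most $2T+1$ groups, and each consists of consecutive records.

We claim that each group forms an $f$-self-contracted polygon. Let $r<r'\le r''$ belong to one group, with $r'$ the record that follows $r$. We must show that

$$f_{r''}^t(x_{r'}-x_r)\ge W(x_r,x_{r'}).$$

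If $r''=r'$, this follows from (5). Otherwise $g_{r''}\le\lambda_r/64$. Since $T(r,r'')\le\frac12$, Lemma 2.1(i) gives $\sigma_{r''}(x_r)\le2\sigma_{r''}(x_{r''})\le\lambda_r/32$. Using that lemma again, and then (9) and (10), we obtain

$$f_{r''}^t(x_{r'}-x_r)\ge-\frac{\lambda_rT(r,r')}{32}\ge-\frac{c(r,r')}4\ge W(x_r,x_{r'}).$$

This proves the claim.

Apply Lemma 3.2 to each group. Apply (7) to the polygon through $x_u$, the endpoints of the groups, and $x_v$, which has $O(T+1)$ edges. Since $(T+1)\min\{1,T\}\le2T$, we obtain

$$|\Omega(R)|=O\big(an^2\log n\cdot\lambda T(u,v)\big). \tag{14}$$

The constants in (12) and (14) do not depend on $C_3$. Choose $C_3$ so that (12) and the bounds (14) for all intervals $[u,v]$ sum to at most $\mu\lambda T(i,j)$. Adding the bounds (13) and using additivity gives (11). □

**Proof of the Dimension Theorem: I.** Fix $k\ge1$ with $x_k\ne x^{opt}$. Let $1=r_0<\dots<r_m\le k$ be the indices at which the sequence $\lambda_1,\dots,\lambda_k$ reaches a new strict minimum, and let $r_{m+1}=k+1$. Each $[r_q,r_{q+1}]$ is an excursion.

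By (5), $W(x_{r_q},x_{r_{q+1}})\ge-g_{r_q}$, so (10) gives $c(r_q,r_{q+1})\le4\lambda_{r_q}$. By Lemma 2.1(iii), each step of this excursion costs at least $\lambda_{r_q}^2/(128D^2)$. Hence

$$r_{q+1}-r_q\le512D^2/\lambda_{r_q}.$$

Summing these geometrically increasing bounds shows that the index $i=r_m$ satisfies $g_i\le600D^2/k$.

If $i=k$, the result follows from (3). Otherwise $[i,k]$ is an excursion, and (3) and (10) give

$$L(x_k)=L(x_i)+f_i^t(x_k-x_i)+(x_k-x^{opt})^tM(x_k-x_i)\le g_i+2\big(\sqrt{2g_i}+\sqrt{g_i}\big)\sqrt{2g_i}\le8g_i.\quad\square$$

### 3.3 Cycles

The next lemma builds a feasible set around a given closed path. In the lemma and in the proof of part II, we do not normalize $S$.

**Lemma 3.3:**

Let $x_0,\dots,x_N=x_0$ be points with nonzero differences $s_k=x_{k+1}-x_k$. Suppose that

$$f(x_{k+1})^ts_k=0\quad(0\le k<N),\qquad f(x_k)^ts_j\ge0\quad(0\le j<k<N). \tag{15}$$

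Then these points form a cycle of (2) on some polytope, and each linear subproblem along the cycle has a unique solution.

**Proof:** For $B>1$, let $y_j=x_j+B^{N-j}s_j$, and let $K$ be the convex hull of $y_0,\dots,y_{N-1}$. Then $x_{k+1}=(1-\gamma_k)x_k+\gamma_ky_k$ with $\gamma_k=B^{k-N}\in(0,1)$. Going once around the cycle gives $x_0=px_0+(1-p)y$ for some $p<1$ and $y\in K$. So $x_0$, and hence every $x_k$, belongs to $K$.

By (15), $f(x_k)^ty_k=f(x_k)^tx_k-B^{N-k}\|s_k\|_S^2$. For $j<k$, we have $f(x_k)^ty_j\ge f(x_k)^tx_j$, a bound independent of $B$. For $j>k$, the value $f(x_k)^ty_j$ is a polynomial in $B$ of degree less than $N-k$. For large $B$, the point $y_k$ is therefore the unique minimizer. The first condition in (15) shows that the line search returns $x_{k+1}$. □

**Proof of the Dimension Theorem: II.** Let $\theta=\pi/(2n)$ and $\beta=2\sin\theta$. Let $M$ have ones on the diagonal, entries $M_{i+1,i}=-\beta$ for $1\le i\le n-2$, and zeros elsewhere. Set $f(x)=Mx$.

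Since $\|M-I\|=\beta\le2\sin(\pi/10)$, the matrix $S$ is positive definite and $\sqrt{1-\beta^2}>\pi/4$. For complex unit vectors $w$, the number $w^*Mw$ lies within $\beta$ of $1$. As $\beta\le\pi/n$, it follows that

$$a(M)\le\beta/\sqrt{1-\beta^2}\le4/n .$$

For $1\le i\le n-2$, identify the plane spanned by $e_i$ and $e_{i+1}$ with $\mathbb C$, sending $e_i$ to $1$ and $e_{i+1}$ to $e^{\mathrm i(\pi/2+\theta)}$. Let $q=1+\mathrm i\tan\theta$. Checking the four pairs of basis vectors shows that $s^tMx=\mathrm{Re}(\bar s\,\bar q\,x)$ on this plane.

The points $1,q,\dots,q^{n+1}$ are nonnegative combinations of $e_i$ and $e_{i+1}$. They lead from $e_i$ to $\kappa e_{i+1}$, where $\kappa=(\cos\theta)^{-(n+1)}$. The edge $s=q^{j+1}-q^j=\mathrm i\,q^j\tan\theta$ satisfies

$$s^tMq^k=|q|^{j+k+1}\tan\theta\,\sin\big((k-j-1)\theta\big).$$

This is zero for $k=j+1$ and nonnegative for $j+1\le k\le n+1$. In particular, $s^tMe_{i+1}\ge0$. Also $s^tMe_l=0$ for $l>i+1$, since $M$ is lower triangular.

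Multiply the $i$th of these paths by $\kappa^{i-1}$ and concatenate them. We obtain a path with $(n-2)(n+1)$ edges from $e_1$ to $re_{n-1}$, where $r=\kappa^{n-2}$. For $n\ge5$,

$$\log r\ge(n-2)(n+1)\theta^2/2>\log2 .$$

We can therefore define $h=(r^2/4-1)^{-1/2}$. Translate the path by $he_n$, continue it to

$$z=\tfrac r2e_{n-1}+\big(h+\tfrac1h\big)e_n,$$

and close it by returning to $x_0=e_1+he_n$. The closed path has $n^2-n$ edges.

The preceding computations verify (15) for each of the original edges. For the last two edges, (15) requires only the equalities

$$\big(-\tfrac r2e_{n-1}+\tfrac1he_n\big)^tMz=-\tfrac{r^2}4+1+\tfrac1{h^2}=0,$$

$$\big(e_1-\tfrac r2e_{n-1}-\tfrac1he_n\big)^tMx_0=1-1=0 .$$

Lemma 3.3 completes the construction.

**III.** Normalize so that $S=I$, and let $a=a(M)$. Number the cycle so that $g_0$ is its smallest gap. Set

$$\bar c=c(0,N)>0,\qquad r=\max_k\|x_k-x_0\|,\qquad \omega=ar\sqrt{N\bar c}.$$

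By (3), (7) and Cauchy's inequality, $|\Omega(x_0,\dots,x_m)|\le\omega$ for every $m\le N$. Hence

$$W(x_0,x_m)\le\omega-c(0,m)/2 .$$

Taking $m=N$ gives $\bar c\le2\omega$. For every $m$, (5) and Lemma 2.1 then give

$$\tfrac12\|x_m-x_0\|^2\le\omega+g_0T(0,m)\le\omega+\bar c\le3\omega .$$

Consequently $0<\omega^2=a^2Nr^2\bar c\le12a^2N\omega^2$. □

**Remarks:**

1. Let $0<a\le4/5$. Part III, together with part II for $n=\lceil4/a\rceil$, shows that the shortest nonconstant cycle with $a(M)\le a$ has length between $1/(12a^2)$ and $25/a^2$.

2. The matrices of part II satisfy $\|M-I\|\le\pi/n$. Thus no dimension-free positive bound on $\|M-I\|$ guarantees that the algorithm has an accumulation point that is a solution.

3. Part I of each theorem extends to affine maps that are only strongly-f-monotone, if we stop the algorithm at a zero gap. For these maps $M$ is positive semidefinite plus [13, Corollary 3.1], so a change of variables gives $M=\mathrm{diag}(I+A,0)$, and we set $a(M)=\|A\|$. The proofs apply with $\|\cdot\|$ denoting the norm of the first block, $x^{opt}$ any solution, and $n$ replaced by $\max\{2,\mathrm{rank}\,M\}$. Indeed, the second block enters neither the matrices in Lemmas 2.2 and 3.1, nor the circulation, nor Definition 1. Under the hypothesis of part I of the Dimension Theorem, the orthogonality theorem of [13] then shows that every accumulation point is a solution.

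4. Let $a_n$ be the supremum of the numbers $a$ for which $a(M)\le a$ guarantees convergence on all compact convex subsets of $R^n$. We have shown that
$$\frac c{n^2\log n}\le a_n\le\frac4n\qquad(n\ge5).$$
We have not closed this gap. Lemma 3.2 is the only step of the proof that loses more than a factor of $n$. Our results also leave nonlinear maps open.

Table I compares these results with the classical asymmetry conditions.

## TABLES

| Algorithm | Condition | Conclusion |
|---|---|---|
| Linearization with matrix $S$ [16], [2] | $a(M)<1$ | converges |
| Unconstrained steepest descent [8] | $M^2$ positive definite | converges |
| Frank-Wolfe, vanishing nonsummable steps [11] | none | converges |
| Frank-Wolfe, line search [5], [12] | $a(M)=0$ | $L(x_k)=O(D^2/k)$ |
| Frank-Wolfe, line search (Section 2) | $a(M)\le a\le1$, any dimension | worst limiting error $\Theta(2^{-\pi/(2a)}D^2)$ |
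| Frank-Wolfe, line search (Section 3) | $a(M)\le c/(n^2\log n)$, $n\ge2$ | $L(x_k)=O(D^2/k)$ |
| Frank-Wolfe, line search (Section 3) | $a(M)\le4/n$, $n\ge5$ | can cycle |

Table I. Asymmetry conditions for strongly monotone affine maps
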